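# A Short Proof of the Redundancy Bounds for On-line Wyner–Ziv Coding of Individual Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Reani and Merhav on zero-delay coding of individual sequences with side information at the decoder. In the first part, we treat variable-rate codes under the Lagrangian cost. The encoder changes its code only at random times, which do not depend on the source and can therefore be announced in advance. The analysis uses Bernoulli's inequality and the fact that a probability is at most one. In the second part, we let the random times form an arithmetic progression. The same analysis then gives redundancy $O(n^{-1/2})$, instead of $O(n^{-1/3})$, for both variable-rate and fixed-rate codes. Finally, we recover the explicit fixed-rate bound of Reani and Merhav. When there are fewer reference codes than channel symbols, that bound needs a correction, which we supply.

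## 1 Introduction

An encoder observes an arbitrary sequence $x_1,\ldots,x_n$ and describes each letter, as it arrives, over a noiseless channel. A decoder must reproduce the letter at once. It is helped by side information $y_1,\ldots,y_n$, the output of a known memoryless channel fed by the source. This is the zero-delay, individual-sequence form of the Wyner–Ziv (WZ) problem [1]. The aim is to perform almost as well as the best of $N$ given scalar codes, called *experts*. The excess cost per letter is the *redundancy*.

Problems of this kind, without side information, were introduced by Linder and Lugosi [2]. Weissman and Merhav [3] obtained redundancy $O((\log N)^{2/3}n^{-1/3})$. Reani and Merhav [4] extended this bound to the WZ setting, first for fixed-rate codes, and then, in the theorem they prove in full, for variable-rate codes. The proof in [3], [4] divides time into blocks and draws an expert for each block by exponential weighting. It bounds the logarithm of the total weight from both sides, using Hoeffding's lemma, and optimizes two parameters.

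György and Neu [7] later reached $O(\sqrt{\log n/n})$ for fixed-rate coding, for reference classes that may also have delay and memory. They use the shrinking dartboard algorithm [6], which adds to exponential weighting a coupling that makes changes of expert rare (see also [5]).

In the first part of this paper, we prove the variable-rate theorem of [4] without blocks, a potential function, Hoeffding's lemma or any optimization. In the second part, a small change in the scheme gives the optimal order $n^{-1/2}$, and with it the fixed-rate theorem. The efficient implementations in [4] are a separate matter, which we do not treat.

Two ideas are borrowed. (i) Switching rarely, while keeping the correct marginal distribution of the expert, comes from [5], [6], and its use in source coding comes from [7]. (ii) The recursion (2) below is the Weighted-Score Update of Freeman, Pennock, Podimata and Wortman Vaughan [10], a form of the Prod algorithm [8], [9]. Its form as a convex combination, and its analysis by bounding a probability by one, both appear in [10].

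Our contribution is to read this convex combination as a coin toss that is independent of the source. One recursion then provides both the learning rule and the rare switches, and the decoder can be told beforehand when the switches will occur. As far as we know, the removal of the logarithmic factor of [7] for scalar experts is also new.

Section 2 defines the problem and proves the variable-rate theorem. Section 3 gives the sharper bound, the fixed-rate theorem and a lower bound.

## 2 An On-line Scheme with Announced Switching Times

We write $x^t$ for $x_1,\ldots,x_t$, and $\log$ for the logarithm to base 2. The source, side information and reproduction letters belong to a finite alphabet $\mathcal X$. The side information channel is $P_{Y|X}$, and the distortion measure satisfies $0\le\rho\le B$. As in [4], $n$ is known in advance.

At time $t$, the encoder of a *sequential code* emits a word that depends on $x^t$ and on its private randomization. In the fixed-rate case, the word is one of $M\ge2$ channel symbols, and the rate is $R=\log M$. In the variable-rate case, it belongs to a binary prefix code determined by the earlier words. The decoder computes $\hat x_t$ from $y^t$ and the first $t$ words. It has no access to the randomization.

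The cost at time $t$ is the expectation of $\rho(x_t,\hat x_t)$ over the side information, plus $\delta$ times the length of the word. Here $\delta>0$ in the variable-rate case, and we put $\delta=0$ in the fixed-rate case. The total cost is denoted by $\mathcal L^n(x^n)$.

### 2.1 Definition of the experts and the redundancy

An expert is a pair $a=(e,d)$ that sends $e(x_t)$ and reproduces $d(e(x_t),y_t)$. The values of $e$ lie in $\{1,\ldots,M\}$ in the fixed-rate case, and in a binary prefix code with $M$ words in the variable-rate case. Let $\mathcal A$ be a set of $N$ experts. The case $N=1$ is trivial, so we assume that $\lambda=\log N\ge1$. The redundancy of a sequential code is

$$
D(x^n)=\frac1n\Big[\mathbb E\,\mathcal L^n(x^n)-\min_{a\in\mathcal A}\mathcal L^n_a(x^n)\Big],
$$

where $\mathcal L^n_a$ is the total cost of expert $a$, and the expectation is over the randomization.

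We may assume that no codeword is longer than $M-1$. Indeed, contracting each edge of a code tree that leads to an only child lengthens no word, and leaves a full binary tree with $M$ leaves. With $\tilde B=B+\delta(M-1)$, the cost of expert $a$ at time $t$ can thus be written as

$$
\tilde B\,\ell_t(a),\qquad 0\le\ell_t(a)\le1 .
$$

The encoder can compute $\ell_t$ from $x_t$. Note that following any one expert gives $D(x^n)\le\tilde B$.

### 2.2 The variable-rate coding theorem

**Theorem 1** ([4, Theorem 2]). *For every set $\mathcal A$ of $N$ variable-rate experts, there is a sequential code such that, for all $x^n\in\mathcal X^n$,*

$$
D(x^n)\le 19\,\tilde B\,(\log N)^{2/3}\,n^{-1/3}. \tag{1}
$$

We first describe how the experts are chosen. Let $0<\varepsilon<1$ and $\beta=1-\varepsilon$. Before seeing the source, the encoder *marks* each of the times $1,\ldots,n$ independently with probability $\varepsilon$. Let $S$ be the set of marked times. Starting from the uniform distribution $p_0$ on $\mathcal A$, define

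$$
u_t=\sum_{a}p_{t-1}(a)\ell_t(a),\qquad
q_t(a)=p_{t-1}(a)\big[1+u_t-\ell_t(a)\big],\qquad
p_t=\beta p_{t-1}+\varepsilon q_t. \tag{2}
$$

The bracket is nonnegative and has mean 1 under $p_{t-1}$, so $q_t$ and $p_t$ are probability distributions. They depend on $x^t$, but not on $S$.

The encoder draws an initial expert $A_0$ from $p_0$. At a marked time $t$, it draws $A_t$ afresh from $q_t$. At any other time, it keeps $A_t=A_{t-1}$.

**Lemma 1.** *For every $a\in\mathcal A$,*

$$
\mathbb E\sum_{t\notin S}\ell_t(A_t)\le\sum_{t=1}^n\ell_t(a)+\frac{\ln N}{\varepsilon}. \tag{3}
$$

**Proof.** The mark at time $t$ is independent of $A_{t-1}$. Hence $A_t$ has distribution $p_t$, by induction, and the left side of (3) equals $\sum_t\beta u_t$.

Bernoulli's inequality says that $c^\theta\le1+\theta(c-1)$ for $c>0$ and $0\le\theta\le1$. Using it with $(c,\theta)=(1/\beta,\beta u_t)$ and with $(c,\theta)=(\beta,\ell_t(a))$, we get

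$$
\frac{p_t(a)}{p_{t-1}(a)}=1+\varepsilon u_t-\varepsilon\ell_t(a)
\ \ge\ (1+\varepsilon u_t)\big(1-\varepsilon\ell_t(a)\big)
\ \ge\ (1/\beta)^{\beta u_t-\ell_t(a)} .
$$

Multiplying over $t$ gives

$$
N\ \ge\ \frac{p_n(a)}{p_0(a)}\ \ge\ (1/\beta)^{\sum_t[\beta u_t-\ell_t(a)]}.
$$

Now take logarithms and use $\ln(1/\beta)\ge\varepsilon$. ∎

**Proof of Theorem 1.** It remains to keep the decoder informed. A *message* names an expert, together with a time in $\{1,\ldots,n\}$ or the word "none". It takes $k=\lceil\log(N(n+1))\rceil$ bits. The encoder keeps a first-in, first-out queue of bits and proceeds as follows.

1. Before time 1, queue a message naming $A_0$ and the first marked time.
2. At the start of each marked time $t$, queue a message naming $A_t$ and the next marked time.
3. At each time $t$, if the queue is nonempty, remove and send its first bit. The decoder then outputs an arbitrary letter. If the queue is empty, encode $x_t$ with the expert $A_t$.

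Each message tells the decoder when the next one is queued, so the decoder always knows whether the queue is empty. When it is empty, the last message received names $A_t$. This is therefore a sequential code.

A time at which the queue is empty is unmarked, and costs $\tilde B\ell_t(A_t)$. Every other time costs at most $\tilde B$ and removes one bit from the queue. If $K$ is the total length of the messages, Lemma 1 gives

$$
nD(x^n)\le\tilde B\Big(\frac{\ln N}{\varepsilon}+\mathbb EK\Big). \tag{4}
$$

If $\lambda\ge\sqrt n$, the right side of (1) exceeds $\tilde B$, and any one expert will do. Otherwise, take $\varepsilon=1/\sqrt n$. Then $\mathbb EK=k(1+\sqrt n)\le2k\sqrt n$, and $k\le3\lambda+\log n$. Since $\lambda\le\lambda^{2/3}n^{1/6}$ and $\log n\le6n^{1/6}$,

$$
D(x^n)\le\tilde B\,\frac{7\lambda+2\log n}{\sqrt n}\le19\,\tilde B\,\lambda^{2/3}n^{-1/3}. \qquad ∎
$$

## 3 Periodic Switching Times and Fixed-Rate Coding

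The scheme above, and the bound (4), also apply to fixed-rate codes. The only change is that the messages are written in $M$-ary symbols instead of bits. In this section we shorten the messages, by choosing $S$ so that all of it can be announced at the start.

### 3.1 A scheme with square-root redundancy

To cover both cases, we put $R=1$ in the variable-rate case.

**Theorem 2.** *Let $m=\lceil(\log N)/R\rceil$ and $h=\lceil\log(Nn^2)/R\rceil$. In both the fixed-rate and the variable-rate case, there is a sequential code such that, for all $x^n\in\mathcal X^n$,*

$$
D(x^n)\le\tilde B\Big(2\sqrt{\frac{m\ln N}{n}}+\frac hn\Big). \tag{5}
$$

**Proof.** Take $\varepsilon=\sqrt{\ln N/(mn)}$. We may assume that $\varepsilon<1$ and $n\ge2$, since otherwise the right side of (5) exceeds $\tilde B$.

Choose a pair of integers $0\le r<l$ with probability $\varepsilon^2\beta^{l-1}$. These probabilities sum to $\varepsilon^2\sum_{l\ge1}l\beta^{l-1}=1$. Mark the times congruent to $r$ modulo $l$, and draw the experts as before, from the same distributions (2).

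For $1\le s\le t$, the last marked time up to $t$ is $s$ exactly when $r\equiv s \pmod l$ and $l>t-s$. This event has probability

$$
\sum_{l>t-s}\varepsilon^2\beta^{l-1}=\varepsilon\beta^{t-s},
$$

just as for independent marks. Given this event, $A_t$ has distribution $q_s$, and $t$ is marked if and only if $s=t$. Given that no time up to $t$ is marked, $A_t$ has distribution $p_0$. Thus the left side of (3) is unchanged, and $\mathbb E|S|=\varepsilon n$ still holds.

The set $S$ is either empty, a single time, or determined by its first two elements. It therefore takes at most $1+n+\binom n2\le n^2$ values. Let the first message name $A_0$ and $S$, in $h$ symbols. Let each later message name only the new expert, in $m$ symbols. Then (4) holds with $\mathbb EK=h+m\varepsilon n$, which gives (5). ∎

### 3.2 The fixed-rate coding theorem

**Corollary 1.** *Let $R'=\min\{R,\log N\}$. For every set $\mathcal A$ of $N$ experts of rate $R$, there is a sequential code of rate $R$ such that, for all $x^n\in\mathcal X^n$,*

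$$
D(x^n)\le\frac{3B}{(2R')^{1/3}}\,(\log N)^{2/3}\,n^{-1/3}. \tag{6}
$$

For $N\ge M$, this is [4, Theorem 1] with its stated constant. For $N<M$, that theorem has $R$ in place of $R'$, and Subsection 3.3 shows that it is then false in general. Since (5) is of smaller order than (6), the proof is only a comparison of constants.

**Proof.** Put $v=nR'/\lambda^2$. The right side of (6) is $B\,T(v)$, where $T(v)=3(2v)^{-1/3}$. As $T(27/2)=1$, we may assume that $v>27/2$. From $1\le R'\le\lambda$ we have

$$
m\le 2\lambda/R',\qquad h\le2(\lambda+\log n)/R',\qquad n\le\lambda^2v .
$$

Hence (5) gives

$$
\frac{D(x^n)}B\le F(\lambda,v):=\sqrt{\frac{8\ln2}{v}}+\frac{2\lambda+2\log(\lambda^2v)}{\lambda^2v}.
$$

For $\lambda\ge1$ and $v\ge27/2$, the ratio $F/T$ decreases in each variable, because $w^{-2/3}\log w$ decreases for $w\ge5$. Moreover,

$$
F(2,27/2)<0.93<T(27/2),\qquad F(1,40)<0.696<T(40).
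$$

This proves (6) whenever $N\ge4$ or $v\ge40$.

If $N\le3$ and $v<40$, draw one expert uniformly, announce it, and keep it. It is a best expert with probability at least $1/3$. Here either $m=1$ and $n\ge v$, or $(N,M,m)=(3,2,2)$ and $n\ge2v$. Thus $m/n<2/27$, and

$$
\frac{D(x^n)}B\le\frac mn+\frac23\Big(1-\frac mn\Big)<\frac{56}{81}<0.696<T(v). \qquad ∎
$$

### 3.3 A lower bound

The following standard argument shows that the order $n^{-1/2}$ is optimal for fixed-rate codes, and that $R'$ cannot always be replaced by $R$.

Take $\mathcal X=\{1,\ldots,2M\}$, Hamming distortion ($B=1$), and constant side information. Take two experts with the common encoder $e(x)=\lceil x/2\rceil$, and with the decoders $d_1(z,y)=2z-1$ and $d_2(z,y)=2z$. Let the source letters be independent and uniform.

Given the past and the randomization, a decoder of rate $R$ has at most $M$ possible outputs at time $t$. It therefore errs with probability at least $1/2$. The better expert makes $(n-|W|)/2$ errors, where $W$ is a sum of $n$ independent random signs. By Hölder's inequality,

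$$
\mathbb E|W|\ge(\mathbb EW^2)^{3/2}(\mathbb EW^4)^{-1/2}\ge\sqrt{n/3}.
$$

Hence every sequential code of rate $R$ has $D(x^n)\ge(12n)^{-1/2}$ for some $x^n$. This lower bound does not depend on $R$. So for $N=2$, the bound (6) with $R$ in place of $R'$ fails whenever $n<cR^2$, where $c>0$ is an absolute constant.

**Remark.** For $N<M$, the bound as stated in [4] does hold once $n\ge64R^2/\lambda$. Indeed, here $m=1$ and $h\le2+2\log_3n\le3\sqrt n$, so (5) gives

$$
D(x^n)\le4.7B\sqrt{\lambda/n}\le2.35\,B\,\lambda^{2/3}(Rn)^{-1/3},
$$

and $2.35<3/2^{1/3}$.
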